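# SPARSEST LEAST-ACTION FITS IDENTIFY THE COORDINATES AND GRAPH OF A GENERIC LATENT SDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The oracle theorem of least-action causal discovery recovers a drift when the coordinates and the diffusion are given. We prove recovery when both are learned, from one environment and under arbitrary smooth invertible mixing. For every directed graph and almost every drift on it, each least-action fit with state-dependent diagonal diffusion contains a copy of the true graph. The sparsest fits have exactly that graph, and they mix only nodes with identical closed parent and child sets. In particular, every graph without two-cycles has identifiable coordinates. For encoders with bounded derivatives, graph recovery persists below a positive action threshold. With analytic coefficients and two parents per node, drift sparsity alone suffices, and action $\varepsilon$ gives coordinate error $O(\varepsilon^{1/2-\delta})$ for sufficiently smooth encoders, in every dimension. Counterexamples show that genericity, the graphical ambiguity, the number two and the exponent $1/2$ are sharp.

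## 1 INTRODUCTION

A drift graph depends on the coordinates in which it is drawn. A latent SDE learns those coordinates together with its dynamics, and many choices reproduce the same observations. A structural guarantee must therefore say which choice the objective selects.

PLACID (Anonymous, 2027) combines an action cost with an encoder, a sparse drift and a learned diagonal diffusion. Its main result, Theorem 4.3, states that action minimizers equal the true drift almost everywhere under the occupation measure. Its Corollary 4.4 deduces the graph under a coverage assumption. Its Theorem A.1 turns action $\varepsilon$ into derivative error $O(\varepsilon^{1/(D+4)})$, assuming also a Lipschitz bound on the Jacobian of the drift error. All three fix the coordinates, the diffusion and the posterior law. For affine coordinate changes, that paper assumes that mixing adds edges (Assumption A.3). It leaves unknown mixtures open.

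Learned diffusion is the main obstacle. If the noise must be isotropic, exact fits differ by rigid motions. If it need only be diagonal, every orthogonal curvilinear coordinate system gives an exact fit. This family is infinite-dimensional, and its Itô corrections can cancel drift dependencies.

We show that, generically, this freedom cannot produce a sparser SDE. Our contributions are:

- Recovery of the graph for every directed graph, and of the coordinates up to a sharp graphical ambiguity, with the encoder and the diffusion unknown (Theorem 4.1).
- A quantitative theorem that uses drift sparsity alone. It assumes no coverage and no derivative bound on the fitted drift, and its exponent is nearly optimal (Theorem 4.2).
- An extension to joint optimization of the posterior from noisy, irregularly timed observations (Corollary 4.3).

## 2 RELATED WORK

Hasan et al. (2020) identify latent SDEs with isotropic diffusion up to an isometry, and Wang & Qiao (2026) reach the same ambiguity. An isometry does not preserve the graph. The closest result is that of Wang et al. (2026), who recover coordinates and graph under nonlinear mixing. They need two environments with constant diagonal diffusions and distinct variance ratios, but they need neither sparsity nor genericity. Schell & Oberhauser (2021) treat independent continuous-time sources. We use one environment, interacting coordinates and state-dependent diffusion.

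In discrete time, mechanism sparsity identifies conditionally independent latent factors under a sufficient-influence assumption (Lachapelle et al., 2022; 2026). Li et al. (2025) allow sparse instantaneous dependence under sufficient variability. These results do not transfer directly, because the finite-time transitions of a sparse SDE are typically neither sparse nor conditionally independent. We borrow their combinatorial step, which selects a permutation from a nonzero term of a Jacobian determinant and compares edge counts.

Orthogonal coordinates also arise in independent mechanism analysis (Gresele et al., 2021; Buchholz et al., 2022). Their dependence on functions of two variables is classical (Darboux, 1910). Our parameter counts follow the pattern of jet transversality, with genericity in the sense of prevalence (Hunt et al., 1992). The main new step shows that a missing edge leaves only functions of one variable free on a suitable coordinate surface.

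## 3 ORACLE FRAMEWORK

### 3.1 LATENT DYNAMICS AND GENERIC DRIFTS

Let $G$ be a directed graph on $D\ge2$ nodes with $|G|$ edges. Cycles are allowed. Self-dependence is unrestricted and is never counted as an edge. Put
$$S_m=\{m\}\cup\{l:l\to m\},\qquad \mathrm{Ch}_l=\{m:l\in S_m\}.$$
A node $m$ is a *root* if $S_m=\{m\}$. Nodes are *twins*, written $p\sim q$, if $S_p=S_q$ and $\mathrm{Ch}_p=\mathrm{Ch}_q$. Distinct twins form a two-cycle.

The true law $P^\star$ on $C([0,T],\mathbb R^D)$ is that of a nonexplosive solution of
$$dZ_t=\mu^\star(Z_t)\,dt+\sigma^\star(Z_t)\,dW_t,\qquad Z_0\sim p_0. \tag{1}$$
Here $p_0$ is arbitrary, and $\sigma^\star$ is smooth, diagonal and positive. Write $a=(\sigma^\star)^2$ and $L=\mu^\star\cdot\nabla+\frac12\sum_sa_s\partial_s^2$. The occupation measure is $\rho=\int_0^T\mathrm{Law}(Z_t)\,dt$.

To define genericity, fix any smooth functions $\mu^0_m$ and $w_m>0$ of $z_{S_m}$. Set $r=10D^2$ and
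$$\mu^\star_m=\mu_m^0+w_m\,\xi_m(z_{S_m}), \tag{2}$$
where $\xi_m$ is a polynomial of degree at most $r+1$. A statement holds for *almost every drift* if it holds, whenever (1) is nonexplosive, outside a Lebesgue-null set of coefficient vectors $\xi$. With Gaussian weights, this includes arbitrarily small, rapidly decaying perturbations of any $\mu^0$. Almost every drift has drift graph exactly $G$. Our null sets do not depend on $p_0$, $T$ or the mixing.

### 3.2 ACTION IN LEARNED COORDINATES

A *fit* is $\theta=(h,\mu_\theta,\sigma_\theta,p_\theta)$. The map $h$ is a smooth diffeomorphism of $\mathbb R^D$ and represents the encoder composed with the unknown mixing. We write $J=\nabla h$. The drift $\mu_\theta$ and the positive diagonal diffusion $\sigma_\theta$ are locally Lipschitz. With initial law $p_\theta$, they define a nonexplosive path law $P_\theta$. The action is
$$\mathcal A(\theta)=\mathrm{KL}(h_\#P^\star\,\|\,P_\theta).$$
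Its minimum is zero, attained by the true model $\theta^\star$.

This is the PLACID oracle objective with the coordinates released. Suppose posterior laws $Q_x$ aggregate to $P^\star$, with finite mutual information $I$ between data and path. The chain rule gives $\mathbb E\,\mathrm{KL}(h_\#Q_X\|P_\theta)=I+\mathcal A(\theta)$, because the bijection $h$ preserves $I$.

**Proposition 3.1 (Coverage and action).** *On every compact set, $\rho$ dominates a positive multiple of Lebesgue measure. If $\mathcal A(\theta)<\infty$, then $JaJ^\top=\sigma_\theta^2\circ h$ everywhere, and*
$$\mathcal A(\theta)=\mathrm{KL}(h_\#p_0\|p_\theta)+\frac12\int\big\|\sigma_\theta(h)^{-1}\big(Lh-\mu_\theta(h)\big)\big\|^2d\rho. \tag{3}$$

The standard proof is in Appendix A.1. For $h=\mathrm{id}$, it gives the fixed-coordinate consistency theorem in our setting.

### 3.3 GRAPHS AND COORDINATE ERROR

The graph $G_\theta$ contains $i\to j$ if $\mu_{\theta,j}$ or $\sigma_{\theta,j}$ depends on $y_i$. This is the signature of Sokol & Hansen (2014).

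For drift dependence alone, we use the action cost of deleting an edge:
$$V_{ij}(\theta)=\inf_f\frac12\int\Big(\frac{\mu_{\theta,j}-f}{\sigma_{\theta,j}}\Big)^2d(h_\#\rho),\qquad G_\theta^\varepsilon=\{i\to j:\ i\ne j,\ V_{ij}(\theta)>\varepsilon\}.$$
The infimum is over locally Lipschitz $f$ independent of $y_i$. This is a weighted total-effect index (Sobol', 2001). By coverage, $V_{ij}=0$ exactly when $\mu_{\theta,j}$ is independent of $y_i$. Thus $G^0_\theta$ is the fitted drift graph.

For a closed ball $K$ and a permutation $\pi$, define
$$\mathrm{Mix}_K(h,\pi)=\max_{p\not\sim q}\ \sup_K|\partial_qh_{\pi(p)}|,$$
with an empty maximum equal to zero. For $M\ge1$, let $\Theta(K,N,M)$ contain the fits for which $J^{-1}$, $J$ and the derivatives of $J$ up to order $N$ have operator norm at most $M$ on $K$. This places no bound on $\mu_\theta$.

## 4 WHEN DOES LEAST ACTION IDENTIFY THE COORDINATES?

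### 4.1 RECOVERY FOR EVERY GRAPH

**Theorem 4.1 (Recovery with unknown coordinates and diffusion).** *Let $G$ be any directed graph, and let each $\sigma^\star_m$ depend only on $z_{S_m}$. For almost every drift, the following hold.*

*(a) Every global minimizer $\theta$ of $\mathcal A$ satisfies $G_\theta\supseteq\pi(G)$ for some permutation $\pi$. If $\theta$ has the fewest edges among the minimizers, then $\pi$ can be chosen so that $G_\theta=\pi(G)$ and each $h_{\pi(p)}$ depends only on $(z_q)_{q\sim p}$.*

*(b) For every closed ball $K$, $M\ge1$ and $\kappa>0$, there is $\varepsilon_0>0$ with the following property. If $\theta\in\Theta(K,r+3,M)$ and $\mathcal A(\theta)\le\varepsilon_0$, then $G_\theta$ contains a copy of $G$. If also $|G_\theta|\le|G|$, then $G_\theta=\pi(G)$ and $\mathrm{Mix}_K(h,\pi)\le\kappa$ for some $\pi$.*

The proof is in Appendices A.2–A.5. Without distinct twins, part (a) identifies the latent variables up to a permutation and coordinatewise diffeomorphisms. This covers every graph without two-cycles, and hence every acyclic graph. Using part (b) does not require knowing $|G|$. The true model is feasible, so any sparsest feasible fit has at most $|G|$ edges.

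The proof compares two dimensions. Suppose a fit omits an edge while mixing the variables of a true mechanism into its endpoints. On a suitable surface, the Taylor coefficients of that mechanism up to order $r$ are then described by $O(r)$ parameters. A generic function of two variables needs about $r^2/2$.

### 4.2 DRIFT SPARSITY AND THE RECOVERY RATE

PLACID's sparsity penalty does not act on the diffusion. The next theorem therefore allows both $\sigma^\star$ and $\sigma_\theta$ to depend on all coordinates.

**Theorem 4.2 (Quantitative recovery from drift sparsity).** *Suppose every node has at least two parents other than itself, and $\sigma^\star,\mu^0,w$ are real analytic. For almost every drift, every closed ball $K$ and every $\delta\in(0,1/2)$, there is an integer $N$ with the following property. For each $M\ge1$, there are $C,\varepsilon_0>0$ such that*
$$\theta\in\Theta(K,N,M),\qquad\mathcal A(\theta)\le\varepsilon\le\varepsilon_0$$
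*imply that $G^\varepsilon_\theta$ contains a copy of $G$. If also $|G_\theta^\varepsilon|\le|G|$, then for some $\pi$,*
$$G_\theta^\varepsilon=\pi(G),\qquad \mathrm{Mix}_K(h,\pi)\le C\varepsilon^{1/2-\delta}. \tag{4}$$

Appendix A.6 gives the proof. Every fit lies in $\Theta(K,N,M)$ for some $M$. Taking $\varepsilon=0$ and exhausting $\mathbb R^D$ by balls thus gives Theorem 4.1(a) with $G^0_\theta$ in place of $G_\theta$.

**Input groups.** A zero drift input group makes $V_{ij}$ vanish. Hence, under Theorem 4.2, a low-action fit with at most $|G|$ nonzero off-diagonal groups has exactly the correct groups up to relabeling.

**Lorenz96.** Here $S_m=\{m-2,m-1,m,m+1\}$, and these sets are distinct for $D\ge5$. Gaussian-weighted perturbations are nonexplosive, since the quadratic part of the drift is orthogonal to $z$. Both theorems therefore identify all coordinates for almost every such perturbation.

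**Fixed coordinates.** If $h=\mathrm{id}$, then $\sqrt{V_{ij}}$ is a distance to a fixed linear space. By (3) and the triangle inequality, $G_\theta^\varepsilon$ is the true drift graph whenever $\mathcal A(\theta)\le\varepsilon$ and every nonzero $V_{ij}(\theta^\star)$ exceeds $4\varepsilon$. This needs no genericity. It also removes the persistent false edge in Proposition 4.5 of Anonymous (2027).

### 4.3 JOINT TRAINING FROM IRREGULAR OBSERVATIONS

Let the data $x$ consist of the times $t_k$ of an independent homogeneous Poisson process on $[0,T]$ and the values $g^\star(Z_{t_k})$ plus independent Gaussian noise. The sampling rate and noise variance are known. Let $g^\star$ and all candidate decoders $g$ be proper smooth embeddings of $\mathbb R^D$ in the observation space. With data law $\nu$, the population negative evidence lower bound is, up to a constant,
$$\mathrm{KL}\big(\nu(dx)Q_x(dy)\ \big\|\ \text{model joint law of data and latent path}\big). \tag{5}$$

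**Corollary 4.3 (Learned posterior).** *Minimize (5) over $g,\mu_\theta,\sigma_\theta,p_\theta$ and all posterior kernels $Q_x$. At every global minimizer, $h=g^{-1}\circ g^\star$ is a diffeomorphism of $\mathbb R^D$ and $\mathcal A(\theta)=0$. Under the hypotheses of Theorem 4.1 or 4.2, the sparsest minimizers recover $G$ and recover the coordinates up to twins.*

The proof is in Appendix A.7.

### 4.4 LIMITS OF THE GUARANTEES

**Proposition 4.4 (Sharpness).** *Let $\sigma^\star=I$.*

1. *If $p\sim q$ are distinct, then for every drift, rotating $(z_p,z_q)$ gives a zero-action fit with $G_\theta\subseteq G$.*
2. *If $\mu^\star(z)=-\Lambda z$ with $\Lambda$ symmetric, some zero-action fit has no edges.*
3. *Let $D=2$, let $G$ be the two-cycle, and take $\mu^0=0$ and $w_m=e^{-|z|^2}$. For all sufficiently small $\xi$, some zero-action fit has at most one drift edge.*
4. *Suppose $\mu^\star$ is globally Lipschitz, $p_0$ has a second moment, and some two nodes are not twins. Then (4) fails with any exponent above $1/2$.*

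Appendix A.8 gives the constructions. They show, in order, that twins cannot be separated, genericity cannot be dropped, one parent does not suffice in Theorem 4.2, and its exponent is optimal up to $\delta$.

## 5 DISCUSSION AND CONCLUSION

Zero action determines a latent SDE up to orthogonal coordinates. For generic drifts, sparsity removes the remaining mixing except among twins. The fixed coordinates, known diffusion and fixed posterior of the original oracle theorem can therefore all be released.

These are population statements. They give no sample-size or optimization guarantee, and they do not cover PLACID's interval-restart loss. The constants $N$, $C$ and $\varepsilon_0$ are not explicit and depend on the system. Genericity does not certify a particular drift, including unperturbed Lorenz96. For graphs with a node having fewer than two parents, we prove a positive action threshold but no rate.

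## A ORTHOGONAL COORDINATES AND THE PROOFS OF RECOVERY

### A.1 PROOF OF THE ACTION IDENTITY

Given a compact $K$, choose a compact $K'\supseteq K$ with $p_0(K')>0$ and an open ball containing $K'$. A smooth, uniformly elliptic diffusion killed outside a ball has a continuous, strictly positive transition density at interior points and positive times (Friedman, 1964). This density has a positive minimum on $[T/2,T]\times K'\times K$. Integrating over time and $p_0$ proves coverage.

By Itô's formula, $h(Z)$ has drift $Lh(Z)$ and covariance rate $JaJ^\top(Z)$. Finite action implies absolute continuity, which preserves quadratic variation. Hence $JaJ^\top=\sigma_\theta^2\circ h$ holds $\rho$-almost everywhere, and everywhere by coverage and continuity.

Stop the path on leaving a ball. The stopped coefficients are bounded and uniformly elliptic, so Girsanov's formula gives (3) up to the stopping time (see Léonard, 2012). As the ball grows, the stopped $\sigma$-fields generate the full one. The entropies and the energies both increase to their unstopped values. ∎

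### A.2 THE IDENTITIES OF A MISSING EDGE

Call $h$ *orthogonal* on an open set if it is a $C^{r+3}$ local diffeomorphism and $JaJ^\top=\mathrm{diag}(\tau_j^2)$, with $\tau_j>0$. Then $\Omega_{jm}=J_{jm}\sigma^\star_m/\tau_j$ defines an orthogonal matrix, and
$$(J^{-1})_{li}=a_lJ_{il}/\tau_i^2. \tag{6}$$
The vector field $\mathcal D_i=\sum_l(J^{-1})_{li}\partial_l$ is differentiation in $y_i=h_i(z)$. For $i\ne j$, put $R_{ij}=\mathcal D_iLh_j$. We say that $h$ *omits* $(i,j)$ if $\mathcal D_i\tau_j=0$ and $R_{ij}=0$. By Proposition 3.1, a zero-action fit omits every nonedge of $G_\theta$.

For finite-action fits in $\Theta(K,1,M)$ and $\varphi\in C_c^\infty(\operatorname{int}K)$,
$$\Big|\int R_{ij}\varphi\,dz\Big|\le C(\mathcal A+V_{ij})^{1/2}\|\varphi\|_{H^1}. \tag{7}$$
Indeed, if $f$ is independent of $y_i$, then $R_{ij}=\mathcal D_i(Lh_j-f\circ h)$. Integration by parts bounds the left side by $C\|Lh_j-f\circ h\|_{L^2(K)}\|\varphi\|_{H^1}$. Add and subtract $\mu_{\theta,j}\circ h$, use (3), coverage and the upper bound on $\tau_j$, and minimize over $f$.

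### A.3 TAYLOR COEFFICIENTS OF ORTHOGONAL COORDINATES

An $n$-jet is the list of Taylor coefficients up to order $n$. Let $h$ be orthogonal near $z_0$, translated so that $h(z_0)=0$. Write its local inverse as
$$\psi(y)=z_0+B\phi(y),\qquad\phi(y)=y+v(y),\qquad v(y)=O(|y|^2).$$
Let $v_{s,\beta}$ be the coefficient of $y^\beta$ in $v_s$, and put $v_\beta=(v_{s,\beta})_s$. Define the metric $\gamma(x)=B^\top a(z_0+Bx)^{-1}B$. Inverting $JaJ^\top$ gives
$$\partial_p\phi^\top\gamma(\phi)\,\partial_q\phi=\mathbf 1_{p=q}\,\tau_p^{-2}\circ\psi. \tag{8}$$
In particular, $\gamma(0)=\mathrm{diag}(\gamma_s)$ with $\gamma_s>0$.

Call $v_{s,\beta}$ *bound* if $\beta_p,\beta_q>0$ for two distinct indices $p,q\ne s$, and *free* otherwise. Below, "determined by" means given by a formula that does not depend on $h$. It is polynomial in the listed coefficients, and rational in $B$ and the derivatives of $a$ at $z_0$.

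**Lemma A.1 (Darboux's relations).** *A bound coefficient $v_{s,\beta}$ is determined by the $v_{\beta'}$ with $\beta'\le\beta$ componentwise and $\beta'\neq\beta$. For $n\le r+3$, the $n$-jet of $\psi$ is therefore a function of $z_0$ and at most $D^2n^2$ parameters.*

*Proof.* Let $\Gamma$ denote the Christoffel symbols of $\gamma$, and put $F=\partial_p\partial_q\phi+\Gamma(\phi)[\partial_p\phi,\partial_q\phi]$. The pulled-back metric (8) is diagonal, so its Christoffel symbols with three distinct indices vanish. Thus $F$ lies in the span of $\partial_p\phi$ and $\partial_q\phi$.

The minor of $(\partial_p\phi,\partial_q\phi,F)$ on rows $p,q,s$ is therefore zero. Its first two columns equal $e_p,e_q$ at the origin. Its coefficient of $y^{\beta-e_p-e_q}$ is consequently $\beta_p\beta_qv_{s,\beta}$ plus a polynomial in the stated $v_{\beta'}$.

There are $D(1+(D-1)d)\le D^2d$ free coefficients of degree $d\ge2$. Summing over $d$ and adding the $D^2$ entries of $B$ gives the count. ∎

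Let $\Pi$ be the projection onto two chosen $z$-coordinates, and put $\omega(x,x')=\det(\Pi Bx,\Pi Bx')$.

**Lemma A.2 (Linear count on a surface).** *Let $i\ne j$ and $k\ne i$. Assume one of the following near the origin:*

*(A) $k=j$ and $\mathcal D_i\tau_j=0$.*

*(B) $k\ne j$, $\omega(\partial_i\phi,\partial_j\phi)\equiv0$ and $\omega(e_k,e_j)\ne0$.*

*Let $\mathcal I=\{\beta:2\le|\beta|\le r+2,\ \sum_{s\ne i,k}\beta_s\le2\}$. The coefficients $v_{s,\beta}$ with $\beta\in\mathcal I$ are determined by a fixed list of at most $4D^2(r+1)$ of them.*

*Proof.* Call a multi-index *planar* if it is supported in $\{i,k\}$. We induct on the degree $d$. By "lower terms" we mean polynomials in coefficients indexed by $\mathcal I$ of degree below $d$.

*Bound coefficients.* These are lower terms by Lemma A.1.

*Free coefficients other than planar ones of $v_i,v_k$.* We put all of these on the list. For $s\notin\{i,k\}$, they have $\beta=be_s+(d-b)e_p$ with $b\le2$. For $s\in\{i,k\}$, they have $\beta=(d-b)e_s+be_p$ with $p\notin\{i,k\}$ and $b\in\{1,2\}$. There are at most $3D^2$ of them.

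*Planar coefficients of $v_k$.* We list the three with $\beta_i\le1$ or $\beta_k=0$. Suppose now that $\beta_i\ge2$ and $\beta_k\ge1$.

In case (A), the $(k,k)$ entry of (8) is independent of $y_i$. Its coefficient of $y^{\beta-e_k}$ therefore vanishes. That coefficient is $2\gamma_k\beta_kv_{k,\beta}$ plus lower terms.

In case (B), take the coefficient of $y^{\beta-e_i}$ in $\omega(\partial_i\phi,\partial_j\phi)=0$:
$$\beta_i\,\omega(v_\beta,e_j)+\omega(e_i,v_{\beta-e_i+e_j})=\text{lower terms}.$$
The multi-index $\beta-e_i+e_j\in\mathcal I$ has three positive entries, so all its coefficients are bound. So is $v_{s,\beta}$ for $s\notin\{i,k\}$. The multiplier of $v_{i,\beta}$ is $\beta_i\omega(e_i,e_j)=0$, while that of $v_{k,\beta}$ is nonzero. Thus $v_{k,\beta}$ is determined in both cases.

*Planar coefficients of $v_i$.* We list $v_{i,de_i}$. If $\beta_k\ge1$, put $\alpha=\beta-e_k$. The coefficient of $y^\alpha$ in the $(i,k)$ entry of (8) gives
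$$\gamma_i\beta_kv_{i,\beta}+\gamma_k(\alpha_i+1)v_{k,\alpha+e_i}=\text{lower terms},$$
which determines $v_{i,\beta}$.

Each of the $r+1$ degrees contributes at most $3D^2+4\le4D^2$ entries to the list. ∎

### A.4 GENERIC DRIFTS FORCE ZERO PRODUCTS

**Proposition A.3.** *Outside a null set of $\xi$, the following holds. If an orthogonal map on any open set omits $(i,j)$, then $J_{jm}J_{il}\equiv0$ for every non-root $m$ and every $l\in S_m$.*

*Proof.* Suppose $J_{jm}J_{il}\ne0$ on a nonempty open set. Choose $l'\in S_m\setminus\{m\}$, with $l'=l$ if $l\neq m$. Let $\Pi z=(z_m,z_{l'})$. By (6), both $\Pi\partial_i\psi$ and $\Pi\partial_j\psi$ are nonzero there.

*Choice of surface.* If these two vectors are independent at some point, center there and take $k=j$. This is case (A). Otherwise they are parallel throughout. Center at any point. Since $\Pi B$ has rank two, some $\Pi Be_k$ is parallel to neither, and this is case (B).

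In both cases $\omega(e_i,e_k)\ne0$. Hence $\Pi\psi$ restricts to a local diffeomorphism of the $(y_i,y_k)$-plane.

*Solving for the drift.* Since $R_{ij}=0$, on this plane $(Lh_j)\circ\psi=f(y_k)$ for some function $f$. Split $\xi_m=\zeta+\xi'_m$, where $\zeta$ collects the monomials of degree at most $r$ in $(z_m,z_{l'})$ alone. Let $\xi'$ denote all coefficients of $\xi$ outside $\zeta$, and let $L'$ be the generator with $\zeta$ set to zero. On the plane,
$$\zeta\circ\Pi\psi=\frac{f(y_k)-(L'h_j)\circ\psi}{(w_m\,\partial_mh_j)\circ\psi}. \tag{9}$$

The first two derivatives of $h$ at $\psi(y)$ are rational in the first two derivatives of $\psi$ at $y$. The planar $r$-jet of the right side of (9) is thus a smooth function of $\xi'$, $z_0$, $B$, $(v_\beta)_{\beta\in\mathcal I}$ and the $r$-jet of $f$. Composing with the inverse of $\Pi\psi$ on the plane gives the $r$-jet of $\zeta$ at $\Pi z_0$. That jet determines the polynomial $\zeta$.

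*Counting.* By Lemma A.2, $\zeta$ is a smooth function of $\xi'$ and at most
$$D+D^2+4D^2(r+1)+(r+1)\le5D^2(r+1)$$
further parameters. The formulas define a smooth map on the open set where $\det B$, $(B^{-1})_{jm}$, $\omega(e_i,e_k)$ and, in case (B), $\omega(e_k,e_j)$ are nonzero.

But $\zeta$ ranges over a space of dimension $(r+1)(r+2)/2=(5D^2+1)(r+1)$. Hence $\xi=(\xi',\zeta)$ lies in the image of a smooth map from a space of smaller dimension. Such an image is null. There are finitely many choices of $i,j,k,m,l'$. ∎

### A.5 FROM ZERO PRODUCTS TO THE GRAPH AND COORDINATES

The *blocks* are the twin classes of non-roots, together with the set of all roots.

**Lemma A.4.** *There are $t_D,C_D>0$ with the following property. Let $\Omega$ be a continuous field of orthogonal matrices on a connected set, let $H$ be a graph, and let $0\le t\le t_D$. Suppose $|\Omega_{jm}\Omega_{il}|\le t$ whenever $i\ne j$, $i\to j\notin H$, $m$ is a non-root of $G$ and $l\in S_m$.*

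*Then $H$ contains a copy of $G$. If $|H|\le|G|$, there is $\pi$ with $H=\pi(G)$ such that $|\Omega_{\pi(p)q}|\le C_Dt$ everywhere for all $p,q$ in different blocks.*

*Proof.* Fix a point and put $c=1/D!$. Since $|\det\Omega|=1$ and all entries have modulus at most one, some $\pi$ satisfies $|\Omega_{\pi(m)m}|\ge c$ for all $m$. If $t<c^2$, each edge $l\to m$ of $G$ forces $\pi(l)\to\pi(m)\in H$.

Suppose $|H|\le|G|$. Then $H=\pi(G)$, and we relabel so that $\pi$ is the identity. Write $q\preceq p$ if $q$ is a root, or if $S_q\subseteq S_p$ and $\mathrm{Ch}_q\subseteq\mathrm{Ch}_p$. This is a preorder whose equivalence classes are the blocks.

If $q\not\preceq p$, then $q$ is a non-root and one of two cases occurs.

- Some $l$ lies in $S_q\setminus S_p$. The nonedge $(l,p)$ gives $|\Omega_{pq}\Omega_{ll}|\le t$.
- Some $m$ lies in $\mathrm{Ch}_q\setminus\mathrm{Ch}_p$. Then $m$ is a non-root, and the nonedge $(p,m)$ gives $|\Omega_{mm}\Omega_{pq}|\le t$.

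Thus $|\Omega_{pq}|\le t/c$ unless $q\preceq p$. Now put $E=\{s:s\preceq q\}$. Rows and columns have unit norm, so
$$\sum_{p\notin E,\ s\in E}\Omega_{ps}^2=\sum_{p\in E,\ s\notin E}\Omega_{ps}^2\le D^2t^2/c^2.$$
Hence $|\Omega_{pq}|\le Dt/c$ unless $p\preceq q$. Together these bounds prove the claim at the chosen point.

For small $t_D$, each row has more than half of its squared norm in its assigned block. That block is locally constant, hence constant. The permutation chosen at one point therefore works everywhere. ∎

**Proposition A.5.** *Let each $\sigma^\star_m$ depend only on $z_{S_m}$. Outside a null set of $\xi$, the following holds. If $h$ is orthogonal on a connected open set and omits every nonedge of $H$, then $H$ contains a copy of $G$. If $|H|\le|G|$, then for some $\pi$ we have $H=\pi(G)$ and $\partial_qh_{\pi(p)}\equiv0$ whenever $p\not\sim q$.*

*Proof.* Apply Proposition A.3 and Lemma A.4 with $t=0$. It remains to separate the roots when $|H|\le|G|$. Relabel so that $H=G$ and $\Omega$ is block diagonal.

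For a root $m$, set $x_m=\int dz_m/\sigma^\star_m$. Then
$$b_m:=Lx_m=\mu^\star_m/\sigma^\star_m-\tfrac12(\sigma^\star_m)'$$
depends only on $z_m$. On a given interval, the drifts $\mu_m^\star$ that make $\sigma^\star_mb_m'$ constant form a two-dimensional affine space. After discarding a null set of $\xi$ for each rational interval, $\sigma^\star_mb_m'$ is constant on no interval.

For a root $j$, both $\tau_j$ and $Lh_j$ are locally functions of $h_j$ alone. Set $u_j=\int dh_j/\tau_j$. By Itô's formula, $Lu_j$ is a function of $u_j$. The map $x\mapsto u$ has the root block of $\Omega$ as its Jacobian. It is a local Euclidean isometry, hence locally affine, so this block is constant.

Thus $Lu_j=\sum_m\Omega_{jm}b_m$, summed over roots. Differentiating in $u_i$, for a root $i\ne j$, gives
$$\sum_m\Omega_{jm}\Omega_{im}\,(\sigma^\star_mb'_m)(z_m)=0$$
on a small cube. The summands depend on different variables, so each is constant. Therefore $\Omega_{jm}\Omega_{im}=0$, and the root block is a signed permutation matrix.

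Absorb this permutation into $\pi$. At the point used in Lemma A.4, all $\Omega_{\pi(m)m}$ remain nonzero. Proposition A.3 again gives $H\supseteq\pi(G)$, and hence equality. ∎

*Proof of Theorem 4.1.* Minimizers have zero action, and $\theta^\star$ is a minimizer with $|G|$ edges. Part (a) follows from Proposition A.5 on $\mathbb R^D$.

If (b) fails, there are violating fits $\theta_n\in\Theta(K,r+3,M)$ with $\mathcal A(\theta_n)\to0$. Pass to a subsequence with a common graph $H$. By Arzelà–Ascoli, after subtracting constants, a further subsequence of $h_n$ converges in $C^{r+3}(K)$ to a map $h$. The bound on $J^{-1}$ and the diagonality of $JaJ^\top$ pass to the limit, so $h$ is orthogonal on $\operatorname{int}K$.

For a nonedge $(i,j)$ of $H$, the identity $\mathcal D_i\tau_j=0$ also passes to the limit. Moreover $V_{ij}(\theta_n)=0$, so (7) gives $R_{ij}=0$ for $h$. By Proposition A.5, $H$ contains a copy of $G$. If $|H|\le|G|$, then also $H=\pi(G)$ and $\mathrm{Mix}_K(h_n,\pi)\to0$. This contradicts the choice of $\theta_n$. ∎

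### A.6 FROM SMALL ACTION TO COORDINATE ACCURACY

We use the following facts about globally subanalytic sets and maps (Bierstone & Milman, 1988; van den Dries & Miller, 1996).

- The class contains semialgebraic maps and analytic maps restricted to closed balls. It is closed under composition, Boolean operations, projection and closure, also in families.
- Images and closures do not increase dimension. The dimension of a family is at most the base dimension plus the largest fiber dimension. Sets of less than full dimension are null.
- Łojasiewicz's inequality holds. If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $\{f_1=0\}\subseteq\{f_2=0\}$, then $|f_2|\le C|f_1|^\alpha$ for some $C$ and $\alpha\in(0,1]$.

Assume the hypotheses of Theorem 4.2. Fix $i\ne j$ and $m$, and put $k=|S_m|\ge3$. For orthogonal $h$,
$$R_{ij}=\sum_{l\in S_m}c_l\,\partial_l\mu^\star_m+b\,\mu^\star_m+u, \tag{10}$$
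where
$$c_l=J_{jm}(J^{-1})_{li},\qquad b=\mathcal D_iJ_{jm},\qquad u=\mathcal D_i(Lh_j-\mu^\star_mJ_{jm}).$$
The tuple $\Phi=(c,b,u)$ does not involve $\xi_m$. Write $\mathrm j_z$ for the $r$-jet at $z$.

**Lemma A.6.** *Outside a null set of $\xi$, for every closed ball $K$ there are $C$ and $\alpha\in(0,1]$ such that every map orthogonal near $z\in K$ satisfies*
$$|\Phi(z)|\le C\,|\mathrm j_zR_{ij}|^\alpha\,|\mathrm j_z\Phi|^{1-\alpha}. \tag{11}$$

*Proof.* It suffices to treat balls of integer radius about the origin. Fix $(\xi_s)_{s\ne m}$.

*The possible directions.* The jet $\mathrm j_z\Phi$ depends on $h$ only through its $(r+3)$-jet. By Lemma A.1 and analyticity, all pairs $(z,\mathrm j_z\Phi)$ with $z\in K$ lie in the image of a globally subanalytic map of at most $D+D^2(r+3)^2$ parameters. Normalize the nonzero jets in this image to unit length, and let $\Sigma$ be the closure of the resulting pairs. Then $\Sigma$ is compact, subanalytic and independent of $\xi_m$. Since $r=10D^2\ge90$,
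$$\dim\Sigma\le D+D^2(r+3)^2<r^3/6.$$
For a point of $\Sigma$, let $\mathcal R$ be the $r$-jet of the right side of (10). It is affine in $\xi_m$.

*Rank.* Suppose $(c(z),b(z))\ne0$. We claim that $\xi_m\mapsto\mathcal R$ has rank at least $r^3/6$. The function $w_m\xi_m$ realizes every $(r+1)$-jet in $z_{S_m}$. Freeze the other variables, which can only lower the rank, and consider $f\mapsto c\cdot\nabla f+bf$ in $k$ variables.

If $c(z)\ne0$, its leading part $c(z)\cdot\nabla$ maps homogeneous polynomials of degree $d+1$ onto those of degree $d$. Solving degree by degree shows that the map is onto the $r$-jets, whose dimension is $\binom{r+k}{k}$.

If $c(z)=0$, the map acts on $r$-jets and is block triangular by degree. Let $\lambda_1,\dots,\lambda_k$ be the complex eigenvalues of $\nabla c(z)$. The eigenvalues of the map are $b(z)+\beta\cdot\lambda$ for $|\beta|\le r$. If $\lambda=0$, none vanishes. If some $\lambda_l\ne0$, at most one vanishes for each choice of the other $k-1$ entries of $\beta$.

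In all cases the rank is at least
$$\binom{r+k}{k}-\binom{r+k-1}{k-1}=\binom{r+k-1}{k}\ge\binom{r+2}{3}\ge r^3/6.$$

*Conclusion.* Consider the pairs consisting of a point of $\Sigma$ with $(c(z),b(z))\ne0$ and a polynomial $\xi_m$ with $\mathcal R=0$. They form a set of dimension below that of the space of $\xi_m$, so its projection to that space is null. The construction is globally subanalytic in the other $\xi_s$, and Fubini's theorem gives a null set of $\xi$.

Outside this set, $\mathcal R=0$ on $\Sigma$ forces $c(z)=0$ and $b(z)=0$. It then forces $u(z)=0$ by (10). Łojasiewicz's inequality gives $|\Phi(z)|\le C|\mathcal R|^\alpha$ on $\Sigma$. Since $\mathcal R$ is linear in the jet of $\Phi$, rescaling gives (11). ∎

*Proof of Theorem 4.2.* Take $n>r$ and $N=n+2$. On $\Theta(K,N,M)$, both $\Phi$ and $R=R_{ij}$ are bounded in $C^n(K)$. Suppose $\mathcal A+V_{ij}\le\eta^2$ with $0<\eta\le1$. Constants below do not depend on $\theta$ or $\eta$.

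*Derivatives of the residual.* For $z\in K$, let $e$ be a unit vector pointing toward the center of $K$. At the center, any unit vector will do. Let $t_0$ be one third of the radius. For $t\le t_0$, the ball of radius $t$ about $z+2te$ lies in $K$.

Choose a smooth $\chi$, compactly supported in the open unit ball about $2e$, with integral one and vanishing moments of orders $1,\dots,n$. Rotations of one function serve for all $e$. For $|\beta|\le r$, Taylor's formula gives
$$\partial^\beta R(z)=\int\chi(x)\,\partial^\beta R(z+tx)\,dx+O(t^{n-r}).$$
Integrating by parts and using (7) bounds the integral by $C\eta\,t^{-r-1-D/2}$. Taking $t=t_0\eta^{1/(n+1+D/2)}$ yields
$$\|R\|_{C^r(K)}\le C\eta^{q_n},\qquad q_n=\frac{n-r}{n+1+D/2}.$$

*Absorption.* The interpolation inequality $\|\Phi\|_{C^r}\le C\|\Phi\|_{C^0}^{1-r/n}\|\Phi\|_{C^n}^{r/n}$ and (11) give
$$\|\Phi\|_{C^0}\le C\eta^{\alpha q_n}\|\Phi\|_{C^0}^{(1-\alpha)(1-r/n)}.$$
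Hence
$$\|\Phi\|_{C^0}\le C\eta^{\kappa_n},\qquad\kappa_n=\frac{\alpha q_n}{\alpha+(1-\alpha)r/n}.$$
The exponent $\alpha$ depends on neither $n$ nor $M$, so $\kappa_n\to1$. Choose $n$ with $\kappa_n\ge1-2\delta$ for all $i,j,m$.

*Recovery.* The functions $\tau_j$ and $\sigma^\star_m$ are uniformly bounded above and away from zero on $K$. By (6), whenever $\mathcal A+V_{ij}\le1$,
$$\max_m\max_{l\in S_m}\ \sup_K|\Omega_{jm}\Omega_{il}|\le C(\mathcal A+V_{ij})^{1/2-\delta}.$$
Every nonedge of $G_\theta^\varepsilon$ has $\mathcal A+V_{ij}\le2\varepsilon$. For small $\varepsilon_0$, Lemma A.4 applies with $H=G^\varepsilon_\theta$ and $t=C(2\varepsilon)^{1/2-\delta}$. There are no roots, so the blocks are the twin classes. Converting $\Omega$ back to $J$ proves (4). ∎

### A.7 PROOF OF THE JOINT-TRAINING COROLLARY

The true model with its exact posterior makes (5) zero. Every minimizer therefore has data law $\nu$. Condition on the observation times and divide characteristic functions by that of the noise, as in Khemakhem et al. (2020). For $Y\sim P_\theta$, the processes $g(Y)$ and $g^\star(Z)$ then have equal laws at almost every finite tuple of times. Path continuity extends this to all tuples, so their path laws agree.

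A diffusion with locally Lipschitz coefficients and everywhere invertible noise charges every nonempty open set at positive times (Stroock & Varadhan, 1972). The images of $g$ and $g^\star$ are closed, so both equal the support of the common law at time $T$. Thus $h=g^{-1}\circ g^\star$ is a diffeomorphism and $h_\#P^\star=P_\theta$. Since the true model is a minimizer, the sparsest minimizers have at most $|G|$ edges, and the theorems apply. ∎

### A.8 PROOF OF THE SHARPNESS CLAIMS

Every smooth orthogonal diffeomorphism $h$ gives a zero-action fit by transporting the true SDE. We use this in parts 1–3.

1\. Each $S_m$ contains both twins or neither, and $S_p=S_q$. A rotation of $(z_p,z_q)$ therefore creates no edge outside $G$.

2\. Take $h$ to be an orthogonal matrix that diagonalizes $\Lambda$.

3\. For small $\xi$, we have $\sup_z\frac1\pi\int|\mu^\star(x)|\,|z-x|^{-1}dx\le1/5$. The map
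$$U\mapsto-\frac1\pi\int\frac{z-x}{|z-x|^2}\;\mu^\star(x)\cdot(e_1+U(x))\,dx$$
is then a contraction on bounded continuous vector fields. Its fixed point satisfies $|U|\le1/4$ and equals $\nabla u$, where
$$u(z)=-\frac1\pi\int\log|z-x|\;\mu^\star(x)\cdot(e_1+U(x))\,dx.$$
Thus $\Delta u=-2\mu^\star\cdot(e_1+\nabla u)$, and $u$ is smooth by elliptic regularity. The function $h_1=z_1+u$ satisfies $Lh_1=0$.

The integral curves of $\nabla h_1$ are graphs over the whole $z_1$-axis, with slope at most $1/3$. Let $h_2(z)$ be the height at which the curve through $z$ meets $\{z_1=0\}$. Then $z\mapsto(z_1,h_2)$ is a diffeomorphism, and $dh_1/dz_1\ge3/4$ along each curve. Hence $h=(h_1,h_2)$ is a diffeomorphism of $\mathbb R^2$ with $\nabla h_1\cdot\nabla h_2=0$. The transported fit has $\mu_{\theta,1}=0$, so it has at most one drift edge.

4\. Let $h$ be the rotation $\mathsf R_t$ by a small angle $t$ in the plane of two non-twins. Keep $\mu_\theta=\mu^\star$ and $\sigma_\theta=I$, and take $p_\theta=h_\#p_0$. This fit lies in every $\Theta(K,N,M)$, and $G_\theta^\varepsilon\subseteq G$. By (3),
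$$\mathcal A(\theta)=\frac12\int|\mathsf R_t\mu^\star(z)-\mu^\star(\mathsf R_tz)|^2d\rho\le Ct^2\int(1+|z|^2)\,d\rho=O(t^2).$$
One row of $\mathsf R_t$ has entries $\cos t$ and $\pm\sin t$ in different twin classes. Hence $\mathrm{Mix}_K(h,\pi)\ge|\sin t|$ for every $\pi$. Letting $t\to0$ excludes every exponent above $1/2$. ∎
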